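# Unique Responses Force Sparse Commitments: Tight Bounds for Convex-Risk Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinha (2026) introduced Stackelberg games in which both players apply convex-risk utilities to rewards that depend on one of $K$ environmental samples. That work gives conditions for a unique follower response, proves NP-hardness under them, and proposes an entropy-smoothed gradient method. We study how far these results can be improved in terms of $K$. For arbitrary convex-risk utilities, we prove that if every commitment has a unique best response, then some optimal commitment uses at most $3K-2$ actions. Entropic games attain this bound for every $K$. As a consequence, for fixed $K$ the value can be approximated in time $N^{O(K)}$, where $N$ is the input length. This holds for algebraically described utilities with unique responses, and for entropic utilities when Sinha's independence condition holds for all sample probabilities. Under the Exponential Time Hypothesis, the exponent must be linear in $K$, even to distinguish value $1$ from value at most $\epsilon$. Finally, we construct games satisfying Sinha's conditions in which every global optimum of the smoothed problem loses almost the whole value, unless the smoothing temperature is doubly exponentially small in $K$.

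## 1 Introduction

An optimal commitment in a finite Stackelberg game can be found by linear programming (Conitzer and Sandholm, 2006). Risk aversion changes this. In the convex-risk utility Stackelberg games (CUSGs) of Sinha (2026), rewards depend on one of $K$ environmental samples, and the follower may mix in order to hedge across them. Sinha shows that strict concavity modulo translations and *active-tie independence* together make the follower's response unique. Under these conditions, approximating an equilibrium within a small constant is NP-hard, and a global optimum of an entropy-smoothed problem is nearly optimal once the temperature is low enough.

The hardness reduction uses one sample per follower action. The smoothing guarantee has no rate unless the follower's objective is strongly concave. We ask whether hardness persists with few samples, and how low the temperature has to be.

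Our main structural result is that *uniqueness of the follower's response forces a sparse optimal commitment*. If every commitment has one best response, the leader needs at most $3K-2$ actions, however many actions the players have. No smoothness, strict concavity, or independence condition is required. The proof is topological. For every $K$, we give an entropic game whose only optimal commitment uses exactly $3K-2$ actions.

Sparsity limits how far the hardness theorem can be strengthened. For algebraically described utilities, unique-response games can be solved to additive error $\epsilon$ in time $N^{O(K)}$. Unless $\mathrm P=\mathrm{NP}$, no condition guaranteeing uniqueness for such utilities is therefore compatible with NP-hardness at constant $K$. For entropic utilities we obtain time $(2^KN)^{O(K)}$ under a uniform version of active-tie independence, which Sinha's hard instances and wildlife instances satisfy. We prove that *an exponent linear in $K$ is necessary* under the Exponential Time Hypothesis (ETH), for every strictly risk-averse follower and equally likely samples.

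Finally, we show that *entropy smoothing can require temperature $2^{-2^{\Omega(K)}}$*. Our games have at most $K$ actions per player, payoffs of $O(\log K)$ bits, and value $1$. At every higher temperature, each global optimum of the smoothed problem earns less than $\epsilon$. For an entropic follower under uniform independence, temperature $2^{-N2^{O(K)}}$ suffices.

## 2 Related Work

**Risk and Sparse Commitment.** The closest work is Sinha (2026), from which we take the model. It bounds the *follower's* support by $K$ and gives no bound for the leader. Gangwani and Sinha (2026) study simultaneous-move games with coherent risk, and Chen (2026) studies persuasion of a CVaR receiver who chooses pure actions. Against a quantal follower, Zhang (2026, Theorem A.7) proves that the leader needs at most $\min\{n_L,n_F\}$ actions, where $n_L,n_F$ are the action counts, and that this is sharp. Lipton et al. (2003) obtain exact small-support Nash equilibria from low payoff rank. Our bound depends on neither the action counts nor the ranks.

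**Hardness and Conditioning.** Fixing $K$ and the follower's support leaves linear constraints on the leader whose matrix depends on a few parameters. This alone does not give tractability: problems about linear programs with one matrix parameter are already NP-hard (Bresler et al., 2022; Boveroux et al., 2026). Our time lower bound splits an instance into blocks, as in the $k$-SUM lower bound of Pătraşcu and Williams (2010). Bolte et al. (2024) study the hardness of general bilevel programs. Repeated squaring is a classical source of doubly exponentially small numbers, and Beck et al. (2022) use it in the constraints of an ill-conditioned bilevel program. Here it must be realized with bilinear payoffs over simplices.

**Topological Tools.** Lemma 1 is a variant of classical results on the fibers of maps to lower-dimensional polyhedra. Its proof is close to the argument in Karasev (2012, Section 6), who credits Sitnikov, Abramov, and Tikhomirov. We handle nonsmooth utilities with the parametrization of monotone relations due to Minty (1962).

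## 3 Preliminaries and Model

**The Game.** A leader $L$ and a follower $F$ have action sets $A_L,A_F$ of sizes $n_L,n_F$. Sample $\xi_k$ has probability $p_k>0$ for $k=1,\dots,K$. Payoffs $u_\nu(i,j\mid\xi_k)$ lie in $[0,1]$. A mixed profile $(x,y)$ gives player $\nu$ the vector $g_\nu(x,y)\in[0,1]^K$ with entries
$$g_{\nu,k}(x,y)=\sum_{i,j}x_iy_j\,u_\nu(i,j\mid\xi_k).$$
The player's utility is $U_\nu(x,y)=\rho_\nu(g_\nu(x,y))$. The *convex-risk utility* $\rho_\nu:\mathbb R^K\to\mathbb R$ is concave and monotone, with $\rho_\nu(0)=0$ and $\rho_\nu(z+t\mathbf 1)=\rho_\nu(z)+t$. Consequently, $U_\nu$ is $1$-Lipschitz in each argument for the $\ell_1$ norm.

The *entropic utility* with parameter $\theta>0$ is $\rho(z)=-\theta^{-1}\log\sum_kp_ke^{-\theta z_k}$. A utility is *strictly risk-averse* if $\rho(z)<p\cdot z$ for all nonconstant $z$. Examples are entropic utility, CVaR at any level below one, and mean-semideviation with positive weight.

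**Saddle Points.** We use the penalized representation
$$\rho_F(z)=\min_{q\in\Delta_K}\{q\cdot z+\alpha_F(q)\},$$
where $\alpha_F\ge0$ is convex and lower semicontinuous. Let $\partial\rho_F(z)$ be the set of minimizers. For entropic utility, its only element is given by $q_k\propto p_ke^{-\theta z_k}$.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The set $\partial\rho_F(z)$ depends only on $\Pi z$. Adding two optimality inequalities gives
$$(q-q')\cdot(z-z')\le0\qquad\text{for }q\in\partial\rho_F(z),\ q'\in\partial\rho_F(z').\tag{1}$$
A pair $(y,q)$ is a *saddle point at $x$* if
$$q\in\partial\rho_F(g_F(x,y)),\tag{S1}$$
$$q\cdot g_F(x,y)\ge q\cdot g_F(x,e_j)\quad\text{for all }j\in A_F.\tag{S2}$$
Let $BR_F(x)$ be the set of best responses, and put $D_x(q)=\alpha_F(q)+\max_jq\cdot g_F(x,e_j)$. By the minimax theorem, the saddle points at $x$ form the nonempty product $BR_F(x)\times\arg\min D_x$.

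**Uniqueness and Independence.** Write $J_F(x,q)=\arg\max_jq\cdot g_F(x,e_j)$. Call this tied set *independent* if the vectors $g_F(x,e_j)$, $j\in J_F(x,q)$, are affinely independent. These vectors lie in a hyperplane, so an independent tied set has at most $K$ elements.

**Definition 1.** A CUSG

- has *unique responses* if $BR_F(x)$ is a singleton $\{y^*(x)\}$ for every $x$;
- satisfies *active-tie independence* (Sinha, 2026, Assumption 1) if, for every $x$, the set $J_F(x,q)$ is independent for some $q\in\arg\min D_x$;
- is *uniformly independent* if $J_F(x,q)$ is independent for every $x$ and every strictly positive $q\in\Delta_K$;
- is *fully independent* if all $n_F$ vectors $g_F(x,e_j)$ are affinely independent for every $x$.

For an entropic follower, each property implies the one above it. The implication to unique responses is Theorem 1 of Sinha (2026). For such a follower, uniform independence says exactly that active-tie independence holds for every choice of $p$. Indeed, given $q>0$ and $j\in J_F(x,q)$, the choice $p_k\propto q_ke^{\theta g_{F,k}(x,e_j)}$ makes $q$ the unique minimizer of $D_x$. All our lower bounds use fully independent games.

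A unique best response uses at most $K$ actions. Otherwise, (S2) would make the payoff vectors in its support affinely dependent, and we could perturb it without changing $g_F(x,y)$. Since $BR_F$ has a closed graph, $y^*$ is continuous on any compact set where it is unique. In a unique-response game, we write
$$W(x)=U_L(x,y^*(x)),\qquad V=\max_xW(x).$$
An *$\epsilon$-Stackelberg equilibrium* is a pair $(x,y^*(x))$ with $W(x)\ge V-\epsilon$. In computational statements, the data are rational, $N$ is the bit length of the input including $\epsilon$, and entropic parameters are fixed rationals.

## 4 Equilibrium and Sparsity

Unique responses do not force the payoff matrices to have low rank.

**Example 1 (Two samples and full rank).** Let $K=2$ and $t_j=j/(n_F+1)$. At the action pair $(i,j)$, give an entropic follower the vector $\frac14(t_j,1-t_j^2)+c_i+\eta_{ij}$, where $c_i\in[1/8,5/8]^2$. If the perturbations $\eta_{ij}$ are small enough, then at every $x$ the vectors $g_F(x,e_j)$ are distinct and no three are collinear. The game is then uniformly independent. Generic perturbations give both follower payoff matrices full rank.

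For fixed $(y,q)$, condition (S2) imposes $n_F$ linear inequalities on $x$. Independence limits how many of them are tight, but uniqueness alone does not. For instance, take two equally likely samples, a riskless action, and any number of actions that add a positive multiple of $(1,-1)$ to it. All actions are tied under $q=p$, yet a strictly risk-averse follower has a unique response. We therefore count dimensions instead of tight constraints.

**Lemma 1 (A fiber surrounds each interior point).** *Let $\Sigma$ be an $n$-simplex, $z$ a point in its relative interior, and $f$ a continuous map from $\Sigma$ to a compact polyhedron of dimension less than $n$. Then $z$ is a convex combination of points of the relative boundary $\partial\Sigma$ that have the same image under $f$.*

We apply this lemma to a map that records the follower's strategy, reward vector, and dual weights. By (1), the last two can be recorded together, modulo translations, in $K-1$ coordinates.

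**Lemma 2 (Common saddle point).** *Let $\Sigma$ be a face of $\Delta(A_L)$ and $z$ a point in its relative interior. Let $y:\Sigma\to\Delta(A_F)$ and $h:\Sigma\to\mathbb R^m$ be continuous. Suppose that $y(x)$ always uses at most $s$ actions, that $y(x)\in BR_F(x)$ on $\partial\Sigma$, and that*
$$\dim\Sigma>(s-1)+(K-1)+m.$$
*Then $z$ is a convex combination, with positive weights, of points $x^i\in\partial\Sigma$ at which $h$ takes a common value and $y$ takes a common value $\bar y$. Moreover, one pair $(\bar y,\bar q)$ is a saddle point at $z$ and at every $x^i$.*

Omitted proofs are in Appendix A.

**Theorem 1 (Sharp support bound).** *Every CUSG with $K$ samples and unique responses has an optimal commitment using at most $3K-2$ actions. If the leader is risk-neutral, $2K-1$ actions suffice. For every $K$, both bounds are attained by fully independent games with an entropic follower. The game attaining $3K-2$ also has an entropic leader.*

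*Proof of the upper bounds.* Let $z$ be an optimal commitment of minimum support, and let $\Sigma$ be the face spanned by that support. Suppose $\dim\Sigma>3K-3$. Apply Lemma 2 with
$$y=y^*,\qquad s=K,\qquad h(x)=\Pi g_L(x,y^*(x)),\qquad m=K-1.$$
We obtain $z=\sum_i\lambda_ix^i$ with $y^*(z)=y^*(x^i)=\bar y$ for all $i$. The vectors $g_L(x^i,\bar y)$ differ only by multiples of $\mathbf 1$, so translation equivariance gives
$$W(z)=\sum_i\lambda_iW(x^i).$$
Every $x^i$ is therefore optimal and has smaller support, a contradiction. Hence $z$ uses at most $3K-2$ actions.

If the leader is risk-neutral, $U_L(\cdot,\bar y)$ is linear. The same argument then applies with $m=0$ and gives $\dim\Sigma\le2K-2$. ∎

The extremal games are constructed in Appendix A. In them, the leader controls the follower's strategy, the follower's dual weights, and its own exposure to risk. Each has $K-1$ degrees of freedom, and the optimum determines all three.

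Lemma 2 also shows that the hypothesis of Theorem 1 can be tested on sparse commitments.

**Proposition 1 (Sparse test for uniqueness).** *If every commitment using at most $4K-2$ actions has a unique best response, then the CUSG has unique responses.*

## 5 Hardness of Approximation

Theorem 1 suggests enumerating $N^{O(K)}$ supports. This section shows that, under ETH, no algorithm has an exponent sublinear in $K$.

**Source Problem: Subset Sum.** An instance consists of $n$ positive integers with total $M$ and a target $T\le M$. The question is whether some subset sums to $T$. Under ETH there is $c_0>0$ such that instances with $O(n)$-bit integers cannot be decided in time $O(2^{c_0n})$. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the standard reduction from 3-SAT.

**A Follower Who Computes a Ratio.** A *scheme of length $r$* is a list of polynomials $\pi_1=1,\pi_2,\dots,\pi_r$ in $x$. For each $i\ge2$, it must satisfy $\pi_i=a_i\pi_{\ell(i)}$, where $\ell(i)<i$ and $a_i:\Delta(A_L)\to[0,1]$ is affine. The scheme *represents* every polynomial $\sum_ib_i\pi_i$ with affine coefficients $b_i$. It can be lengthened by appending copies of $1$.

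Let $Q=\sum_ib_i\pi_i$ and $P=\sum_ib_i'\pi_i'$ be represented by schemes of lengths $r$ and $r'$. Their *ratio game* has $K=r+r'$ equally likely samples. The follower has $r$ *good* actions, played with probabilities $y_i$, and $r'$ *bad* actions, played with probabilities $y_i'$. Let $G(y)$ be the total probability of the good actions.

Define $R(x,y)\in\mathbb R^K$ as follows. Its first $K-1$ coordinates are
$$y_i-a_iy_{\ell(i)}\ \ (2\le i\le r),\qquad y_i'-a_i'y'_{\ell'(i)}\ \ (2\le i\le r'),\qquad \sum_ib_iy_i-\sum_ib_i'y_i'.\tag{2}$$
Its last coordinate is the negative of their sum. Set $g_F=\frac12\mathbf 1+c_1R$, with $c_1\in(0,1]$ small enough to keep all entries in $[0,1]$. This expression is affine in each player's strategy, so its values at pure profiles define the follower's payoffs.

Every follower strategy has mean reward $1/2$. A strictly risk-averse follower therefore solves $R(x,y)=0$ whenever that is possible.

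**Lemma 3 (Ratio game).** *Suppose $P$ and $Q$ are nonnegative on $\Delta(A_L)$ and have no common zero there. Then the ratio game is fully independent, and all strictly risk-averse followers have the same unique response. It satisfies*
$$G(y^*(x))=\frac{PS}{PS+QS'},\qquad S=\sum_i\pi_i,\quad S'=\sum_i\pi_i'.$$
*In particular, $G(y^*(x))=1$ when $Q(x)=0$, and $G(y^*(x))\,Q(x)\le K\,P(x)$ for all $x$.*

**Theorem 2 (The exponent is linear in $K$).** *Assume ETH. There is $c>0$ such that the following holds for every sufficiently large fixed $K$. Fix a rational $\epsilon\in(0,1)$, any leader utility, and any strictly risk-averse follower utility on $K$ equally likely samples. No $O(N^{cK})$-time algorithm distinguishes $V=1$ from $V\le\epsilon$, even in fully independent games with unique responses and $n_F=K$.*

*Proof.* Let $k=\lfloor(K-2)/2\rfloor$. Split a Subset Sum instance into $k$ blocks of at most $\lceil n/k\rceil$ integers. Let $C_i\subset[0,1]$ be the set of subset sums of block $i$, divided by $M$. The leader has one action $(i,v)$ for each $v\in C_i$. Define
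$$m_i=\sum_vx_{iv},\qquad t_i=\sum_vv\,x_{iv},\qquad s_i=\sum_vv^2x_{iv},$$
$$Q=\sum_i\Big(m_i-\frac1k\Big)^2+\sum_i(m_is_i-t_i^2)+\Big(\sum_it_i-\frac{T}{kM}\Big)^2.$$
Every summand is nonnegative, the middle ones by Cauchy–Schwarz. The scheme $1,m_1,\dots,m_k,t_1,\dots,t_k$ represents $Q$. Lengthen it to $K-1$ entries if necessary.

Put $\gamma=1/(4k^2M)$, and let $P$ be the constant $\epsilon\gamma^2/K$, represented by a scheme of length one. In the resulting ratio game, pay the leader $1$ against good actions and $0$ against bad actions, in every sample. Then $W(x)=G(y^*(x))$.

In a yes-instance, choose $v_i\in C_i$ with $M\sum_iv_i=T$ and put probability $1/k$ on each $(i,v_i)$. Then $Q=0$, so $V=1$.

Conversely, suppose $Q(x)\le\gamma^2$ for some $x$. Then $|m_i-1/k|\le\gamma$, so $m_i>0$, and
$$\sum_v\frac{x_{iv}}{m_i}(m_iv-t_i)^2=m_is_i-t_i^2\le\gamma^2.$$
Thus some $v_i\in C_i$ satisfies $|m_iv_i-t_i|\le\gamma$, and hence $|v_i/k-t_i|\le2\gamma$. Using the last summand of $Q$,
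$$\Big|M\sum_iv_i-T\Big|\le kM(2k+1)\gamma<1.$$
The left side is an integer, so the instance is a yes-instance. In a no-instance, therefore, $Q>\gamma^2$ everywhere, and Lemma 3 gives $V\le KP/\gamma^2=\epsilon$.

The size of the game and the time to construct it are at most $2^{n/k}n^{O(1)}$. Take $c=c_0/4$, and take $K$ large enough that $K\le3k$ and $1/k<c_0$. An $O(N^{cK})$-time algorithm would decide Subset Sum in time $(2^{n/k}+2^{3c_0n/4})\,n^{O(1)}$, contradicting ETH. ∎

## 6 Equilibrium Computation and Its Limits

**Support Enumeration.** Call the utilities *algebraically described* if the input includes existential formulas over the reals for the relations $t\le\rho_L(z)$ and $q\in\partial\rho_F(z)$, with $O(K)$ variables and bounded degree. Linear programming duality supplies such formulas for CVaR and mean-semideviation. The shortfall utility with loss function $\varphi(t)=t+\sqrt{1+t^2}$ is another example, using one variable per square root. That utility is strictly concave modulo translations.

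Entropic utility has to be approximated numerically, so we need to control nearly optimal responses. Call $y$ a *$\delta$-best response* to $x$ if $U_F(x,y)\ge U_F(x,y^*(x))-\delta$. Define
$$\omega(\delta)=\max\{\|y-y^*(x)\|_1:\ x\in\Delta(A_L),\ y\text{ is a }\delta\text{-best response to }x\}.$$
In every unique-response game, compactness gives $\omega(\delta)\to0$ as $\delta\to0$.

**Lemma 4 (Response stability).** *There is a constant $C$, depending only on $\theta_F$, such that every uniformly independent game with an entropic follower satisfies $\omega\big(2^{-N2^{CK}}\big)\le\epsilon/2$.*

**Theorem 3 (Computation with few samples).**

*(a) For algebraically described utilities, one can decide in time $N^{O(K)}$ whether a CUSG has unique responses. If it does, one can compute in the same time an $\epsilon$-Stackelberg equilibrium with algebraic coordinates, and $V$ to within $\epsilon$.*

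*(b) For entropic utilities and unique responses, one can compute in time $(N+\log(1/\delta))^{O(K)}$ a rational commitment within $\delta+\omega(\delta)$ of optimal, and $V$ to the same accuracy. If the game is uniformly independent, accuracy $\epsilon$ is achieved in time $(2^KN)^{O(K)}$.*

By Theorem 2, under ETH the exponent of $N$ in both $\epsilon$-approximation algorithms is optimal up to a constant factor.

**Entropy Smoothing.** With $\mathcal H$ denoting Shannon entropy, the gradient method of Sinha (2026) maximizes
$$\Phi_\tau(x)=U_L(x,y_\tau(x)),\qquad y_\tau(x)=\arg\max_y\{U_F(x,y)+\tau\mathcal H(y)\}.$$
Theorem 3 of that paper assumes that a global maximizer is found, and concludes that it is nearly optimal for small enough $\tau$. The next theorem quantifies this.

**Theorem 4 (Doubly exponential temperature).** *Fix a rational $\epsilon\in(0,1)$.*

*(a) There is $c>0$ such that, for all sufficiently large $K$, some fully independent game has $K$ equally likely samples, $n_L\le n_F=K$, payoffs of $O(\log K)$ bits, and the following properties for every leader utility and every strictly risk-averse follower:*

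1. *$V=1$, and every commitment with $W(x)\ge\epsilon$ has a coordinate in $(0,2^{-2^{cK}}]$;*
2. *for every $\tau\ge2^{-2^{cK}}$, every global maximizer $x$ of $\Phi_\tau$ has $W(x)<\epsilon$.*

*(b) There is $C'$, depending only on $\theta_F$, such that in every uniformly independent game with an entropic follower, every global maximizer $x$ of $\Phi_\tau$ has $W(x)\ge V-\epsilon$ whenever $0<\tau\le2^{-N2^{C'K}}$.*

Thus, for uniformly independent entropic games of size polynomial in $K$, the worst-case requirement is $\log\log(1/\tau)=\Theta(K)$. Part (a) uses no complexity assumption. It also shows that any algorithm printing a nearly optimal commitment as ratios of binary integers needs $2^{\Omega(K)}$ output bits on these games.

The construction is a ratio game in which the good actions are attractive only when the leader's probabilities approximately form a squaring chain. On such a chain, the follower can switch to the bad actions at doubly exponentially small cost. The bad actions are more numerous, so the entropy term favors that switch.

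## 7 Conclusion

When the follower's response is always unique, the leader needs at most $3K-2$ actions, and sometimes exactly that many. For algebraically described utilities, and for entropic utilities under uniform independence, this gives an optimal running-time exponent of $\Theta(K)$ under ETH. In the latter class, the worst-case smoothing temperature is doubly exponentially small in $K$.

One case remains open. For entropic games that satisfy active-tie independence only at the given sample probabilities, Theorem 1 and the first part of Theorem 3(b) apply, but we have no quantitative bound on $\omega$. We therefore do not prove polynomial time for fixed $K$ in that case.

## References

- S. Basu, R. Pollack, and M.-F. Roy. 2006. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.
- Y. Beck, D. Bienstock, M. Schmidt, and J. Thürauf. 2022. On a computationally ill-behaved bilevel problem with a continuous and nonconvex lower level. arXiv:2202.01033.
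- J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter. 2024. Geometric and computational hardness of bilevel programming. arXiv:2407.12372.
- L. Boveroux, M. Carvalho, A. Lodi, and Q. Louveaux. 2026. On the complexity of linear programs with parametric constraint matrices. arXiv:2610.20422.
- G. Bresler, C. Guo, and Y. Polyanskiy. 2022. Linear programs with polynomial coefficients and applications to 1D cellular automata. arXiv:2204.06357.
- Y. Chen. 2026. Bayesian persuasion with a risk-conscious receiver. arXiv:2605.12094.
- V. Conitzer and T. Sandholm. 2006. Computing the optimal strategy to commit to. In *EC*.
- B. Gangwani and A. Sinha. 2026. Data-driven games with coherent risk measures. arXiv:2605.19302.
- R. Impagliazzo, R. Paturi, and F. Zane. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.
- G. Jeronimo, D. Perrucci, and E. Tsigaridas. 2013. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM J. Optim.* 23. arXiv:1112.0544.
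- R. N. Karasev. 2012. A topological central point theorem. *Topology Appl.* 159. arXiv:1011.1802.
- R. J. Lipton, E. Markakis, and A. Mehta. 2003. Playing large games using simple strategies. In *EC*.
- G. J. Minty. 1962. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.
- M. Pătraşcu and R. Williams. 2010. On the possibility of faster SAT algorithms. In *SODA*.
- A. Sinha. 2026. Stackelberg games with convex risk measures. arXiv:2611.28974.
- W. Zhang. 2026. Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: Minimax regret and adaptation. arXiv:2612.04752.

## A Missing Proofs

**Proof of Lemma 1.** Take $\Sigma\subset\mathbb R^n$ and $z=0$, and call the target polyhedron $X$. Suppose the conclusion fails. For each $\zeta\in X$, the compact set $f^{-1}(\zeta)\cap\partial\Sigma$ then has a convex hull avoiding $0$. Choose a vector $a_\zeta$ with $a_\zeta\cdot x>1$ on this set. If the set is empty, any vector will do. The set
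$$O_\zeta=X\setminus f(\{x\in\partial\Sigma:a_\zeta\cdot x\le1\})$$
is an open neighborhood of $\zeta$.

Triangulate $X$ finely enough that the star of each vertex $v$ lies in some $O_\zeta$, and set $b_v=a_\zeta$. Let $\lambda_v:X\to[0,1]$ be the barycentric coordinate of $v$. If $x\in\partial\Sigma$ and $\lambda_v(f(x))>0$, then $b_v\cdot x>1$. Perturb the finitely many $b_v$ so that these inner products remain positive and any $n$ or fewer of the vectors are linearly independent.

Define the continuous vector field
$$\phi(x)=\sum_v\lambda_v(f(x))\,b_v.$$
Since $\dim X<n$, between one and $n$ coefficients are nonzero, so $\phi$ never vanishes. On $\partial\Sigma$ we have $\phi(x)\cdot x>0$.

Send $x\in\Sigma$ to the point where the ray from $0$ in direction $-\phi(x)$ meets $\partial\Sigma$. This map is continuous, so it has a fixed point by Brouwer's theorem. That point lies on $\partial\Sigma$ and satisfies $\phi(x)\cdot x<0$, a contradiction. ∎

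**Proof of Lemma 2.** For $\eta>0$, let $q_\eta(x)$ be the unique minimizer of $D_x(q)+\eta\|q\|_2^2$ over $\Delta_K$. Wherever $\alpha_F$ is finite, $|D_x(q)-D_{x'}(q)|\le\|x-x'\|_1$. Strong convexity therefore gives
$$\eta\|q_\eta(x)-q_\eta(x')\|_2^2\le\|x-x'\|_1,$$
so $q_\eta$ is continuous. Also, $D_x(q_\eta(x))\le\min D_x+\eta$.

Consider the continuous map
$$f_\eta(x)=\Big(y(x),\ \Pi\big(g_F(x,y(x))-q_\eta(x)\big),\ h(x)\Big).$$
It takes values in the product of the $(s-1)$-skeleton of $\Delta(A_F)$, a $(K-1)$-cube, and an $m$-cube. This polyhedron has dimension less than $n=\dim\Sigma$. By Lemma 1 and Carathéodory's theorem, $z$ is a convex combination of $n+1$ boundary points with the same image under $f_\eta$.

Let $\eta\to0$ along a sequence on which the weights, the points, and the values of $q_\eta$ at those points converge. Call the limits $\lambda_i$, $x^i\in\partial\Sigma$, and $q^i$. Then $z=\sum_i\lambda_ix^i$. By continuity, $h$ has a common value at the $x^i$, and $y$ has a common value $\bar y$. By lower semicontinuity, $q^i$ minimizes $D_{x^i}$. Thus $(\bar y,q^i)$ is a saddle point at $x^i$.

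Write $g^i=g_F(x^i,\bar y)$. The middle component of $f_\eta$ gives $\Pi(g^i-g^j)=q^i-q^j$ in the limit. By (1),
$$0\ge(q^i-q^j)\cdot(g^i-g^j)=\|q^i-q^j\|_2^2.$$
Hence all $q^i$ equal one vector $\bar q$, and all $\Pi g^i$ coincide. Their common value is $\Pi g_F(z,\bar y)$, which proves (S1) at $z$. Averaging (S2) over the $x^i$ proves (S2) at $z$. Finally, discard the points of weight zero. ∎

**Proof of sharpness in Theorem 1.** The case $K=1$ is immediate. Let $d=K-1\ge1$, and index both the samples and the follower's actions by $0,\dots,d$. Set $p_0=2/3$ and $p_j=1/(3d)$ for $j\ge1$. Both players are entropic with parameter $1$. Sums over $j$ run from $1$ to $d$.

For $v\in\mathbb R^d$ near zero, put
$$\psi_j(v)=4\log\Big(1+\frac{v_j}{p_j}\Big)-4\log\Big(1-\frac{\mathbf 1\cdot v}{p_0}\Big),$$
and let $\Lambda$ be the Jacobian of $\psi$ at $0$. Write $r_j=y_j-1/K$ for $j\ge1$. For a parameter $(u,v,w)\in\mathbb R^{3d}$, with the convention $w_0=0$, define
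$$g_{F,k}=\frac12+\frac14\Big[\mathbf 1_{\{k\ge1\}}\,(r-u-\Lambda v)_k-\sum_j(p_j+v_j)y_j\Big],$$
$$g_{L,k}=\frac12+\frac14\Big[\sum_j(u_j-r_j)-u\cdot r\Big]+w_k-\sum_jp_jw_j.$$
These expressions are affine in the parameter and affine in $y$. At parameter zero they lie in $[1/4,3/4]$.

Let the leader's actions be the $3d+1=3K-2$ vertices of a sufficiently small simplex in $\mathbb R^{3d}$ with barycenter $0$. The formulas then define payoffs in $[0,1]$, and commitments correspond bijectively to points of this simplex.

The differences $g_F(x,e_j)-g_F(x,e_0)=\frac14(e_j-(p_j+v_j)\mathbf 1)$ are linearly independent, as one sees by subtracting coordinate $0$ from the other coordinates. The game is therefore fully independent and has unique responses.

*The follower's response.* Eliminate $y_0$, and let $q$ be the follower's entropic weights. Then
$$\frac{\partial U_F}{\partial y_j}=\frac14(q_j-p_j-v_j).$$
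Put $E(v)=\psi(v)-\Lambda v$ and take $r=u-E(v)$. This is a feasible strategy for small parameters. It gives $g_{F,j}-g_{F,0}=-\psi_j(v)/4$, and hence
$$\frac{q_j}{q_0}=\frac{p_j+v_j}{p_0-\mathbf 1\cdot v}.$$
Thus $q_j=p_j+v_j$, all partial derivatives vanish, and this strategy is the best response.

*The leader's optimum.* At this response, the bracket in $g_L$ equals
$$B(u,v)=\sum_jE_j(v)-\|u\|_2^2+u\cdot E(v).$$
Taylor expansion gives $E(v)=O(\|v\|_2^2)$ and
$$\sum_jE_j(v)=-18d^2\|v\|_2^2+\tfrac92d\,(\mathbf 1\cdot v)^2+O(\|v\|_2^3)\le-\tfrac{27}2d^2\|v\|_2^2+O(\|v\|_2^3).$$
Hence $B(u,v)<0$ for all sufficiently small $(u,v)\ne0$. Regarding $w$ as the vector $(0,w_1,\dots,w_d)$, we have
$$W=\tfrac12+\tfrac14B(u,v)+\big(\rho_L(w)-p\cdot w\big).$$
The last term is negative unless $w=0$. The unique optimum is therefore the barycenter, which is the uniform commitment on all $3K-2$ actions.

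Deleting $w$ leaves a simplex with $2d+1=2K-1$ vertices. The leader's rewards are then independent of the sample, and the same calculation proves sharpness for a risk-neutral leader. ∎

**Proof of Proposition 1.** Suppose the conclusion fails. Choose $z$ of minimum support among commitments with two distinct best responses $y',y''$. The face $\Sigma$ spanned by its support has dimension at least $4K-2$, and $y^*$ is unique and continuous on $\partial\Sigma$. Extend it continuously to $\Sigma$ by
$$y\big((1-t)z+tx\big)=(1-t)e_1+t\,y^*(x),\qquad x\in\partial\Sigma,\ t\in[0,1].$$
This uses at most $s=K+1$ actions. Let $h(x)=(\Pi g_F(x,y'),\Pi g_F(x,y''))$, so $m=2K-2$. Since $(s-1)+(K-1)+m=4K-3$, Lemma 2 gives $z=\sum_i\lambda_ix^i$ and a common saddle point $(\bar y,\bar q)$.

Saddle points form a product set, so $(y',\bar q)$ is also a saddle point at $z$. Since $h$ is linear, $h(x^i)=h(z)$. Thus $(y',\bar q)$ satisfies (S1) at each $x^i$.

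The numbers $\bar q\cdot(g_F(x^i,\bar y)-g_F(x^i,y'))$ are nonnegative, and their $\lambda$-weighted average is zero. They therefore all vanish, which gives (S2). Hence $y'\in BR_F(x^i)$, and likewise $y''\in BR_F(x^i)$. This contradicts uniqueness on $\partial\Sigma$. ∎

**Proof of Lemma 3.** Fix $x$, and regard $R(x,\cdot)$ as a linear map on $\mathbb R^K$. The first two groups in (2) vanish exactly on the vectors $(\lambda\pi,\lambda'\pi')$ with $\lambda,\lambda'\in\mathbb R$. The remaining expression then equals $\lambda Q-\lambda'P$. Since $(P,Q)\ne(0,0)$, the kernel is the line spanned by $(P\pi,Q\pi')$.

This vector is nonnegative and nonzero. No nonzero kernel vector has coordinate sum zero, which is exactly full independence. The kernel also contains exactly one mixed strategy, namely $(P\pi,Q\pi')/(PS+QS')$.

That strategy has constant reward $1/2$. Every other strategy has a nonconstant reward of mean $1/2$, and so has strictly smaller utility. This proves the formula for $G(y^*(x))$. The final inequality follows from $S\le K$ and $S'\ge1$. ∎

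**Proof of Lemma 4.** We use Theorem 1 of Jeronimo et al. (2013). Consider a subset of $\mathbb R^n$, $n\ge2$, defined by $m$ polynomial equations and weak inequalities, together with an objective polynomial. Suppose all these polynomials have integer coefficients of magnitude at most $H$ and degree at most an even number $D$. Then a nonzero minimum of the objective on a compact connected component has magnitude at least
$$\big(2^{4-n/2}\max\{H,2n+2m\}\,D^n\big)^{-n2^nD^n}.\tag{3}$$

Write $\theta=\theta_F$ and fix a rational $\kappa\in(0,e^{-\theta}]$. Let $\mathcal Z$ be the compact set of tuples $(x,y,y',q)$ of probability vectors such that $q\ge\kappa p$, the triple $(x,y,q)$ satisfies (S2), and $\|y'-y\|_1\ge\epsilon/2$. Put
$$b=g_F(x,y')-g_F(x,y).$$
On $\mathcal Z$ we have $b\ne0$. Otherwise $y$ and $y'$ would both be supported on $J_F(x,q)$, and independence would force $y=y'$.

We claim that $\|b\|_2^2\ge2^{-N2^{O(K)}}$ on $\mathcal Z$. If $\mathcal Z$ is nonempty, take a minimizer of $\|b\|_2^2$ and make it sparse in three steps.

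1. The strategy $y$ is supported on $J_F(x,q)$, so it already uses at most $K$ actions.
2. Choose a sign vector $\sigma$ with $\sigma\cdot(y'-y)\ge\epsilon/2$. Replace $y'$ by a vertex of the polytope of strategies with the same values of $g_F(x,y')$ and $\sigma\cdot y'$. It uses at most $K+2$ actions.
3. Keeping $y,y',q$ fixed, replace $x$ by a vertex of the polytope of commitments that satisfy (S2) and give the same $b$. This polytope has $K+1$ equations. By uniform independence, at most $K$ inequalities of (S2) are tight at any of its points. The vertex therefore uses at most $2K+1$ actions.

Fix the three supports and $\sigma$. The minimum is now that of a quartic over a compact set in $O(K)$ variables, defined by $O(N)$ equations and weak inequalities of degree at most three. After clearing denominators, all coefficients have $O(N)$ bits. The claim follows from (3).

Now let $y=y^*(x)$, let $q$ be its entropic weights, and suppose $\|y'-y\|_1\ge\epsilon/2$. Since $q\ge e^{-\theta}p$, the tuple lies in $\mathcal Z$. Also $q\cdot b\le0$ and $|b_k|\le1$. Using $e^{-t}\ge1-t+e^{-\theta}t^2/2$ for $|t|\le\theta$, we obtain
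$$U_F(x,y)-U_F(x,y')=\frac1\theta\log\sum_kq_ke^{-\theta b_k}\ge\frac1\theta\log\Big(1+\tfrac12\theta^2e^{-2\theta}\,\|b\|_2^2\,\min_kp_k\Big).$$
Since $\min_kp_k\ge2^{-N}$, the right side exceeds $2^{-N2^{CK}}$ for a suitable $C$. ∎

**Proof of Theorem 3.** We use the following result (Basu et al., 2006, Chapter 13). Given a Boolean combination of sign conditions on $s$ rational polynomials of degree at most $D\ge2$ in $n$ variables, one can decide satisfiability and find an algebraic solution in time $(sD)^{O(n)}$ times a polynomial in the input length.

(a) If $x$ has two distinct best responses, then it has two that each use at most $K+1$ actions. To see this, consider for each best response $y$ the polytope of strategies with payoff vector $g_F(x,y)$. It consists of best responses, and its vertices use at most $K+1$ actions. These polytopes cannot all be the same single point.

By Proposition 1, we can therefore test uniqueness by enumerating a leader support of size at most $4K-2$ and two follower supports of size at most $K+1$. For each choice, we ask whether there are saddle points $(y,q)$ and $(y',q)$ at some $x$, with these supports and $y\ne y'$. This gives $N^{O(K)}$ existential formulas, each with $O(K)$ variables and bounded degree.

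If responses are unique, enumerate leader supports of size at most $3K-2$ and follower supports of size at most $K$. For each pair, test (S1), (S2), and $t\le\rho_L(g_L(x,y))$. By Theorem 1, some test succeeds exactly when $t\le V$. Bisection on $t\in[0,1]$ proves (a).

(b) Let $\eta>0$ be a sufficiently small constant multiple of $\delta$, rounded down to a power of two. Choose rational Taylor polynomials $E_\nu$ of degree $O(\log(1/\eta))$ with $|E_\nu(t)-e^{-\theta_\nu t}|\le\eta$ on $[0,1]$. Over the same pairs of supports, use bisection to minimize $\sum_kp_kE_L(g_{L,k}(x,y))$ to within $\eta$, subject to
$$\sum_kp_kE_F(g_{F,k}(x,y))\big(g_{F,k}(x,e_j)-g_{F,k}(x,y)\big)\le\eta\qquad\text{for all }j\in A_F.$$
This takes time $(N+\log(1/\delta))^{O(K)}$.

The sparse optimal pair from Theorem 1 is feasible, by (S2). The pair found therefore satisfies $e^{-\theta_LU_L(x,y)}\le e^{-\theta_LV}+3\eta$, so $U_L(x,y)\ge V-O(\eta)$.

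At any feasible pair, the follower's entropic weights $q$ satisfy
$$q\cdot\big(g_F(x,e_j)-g_F(x,y)\big)\le2e^{\theta_F}\eta\qquad\text{for all }j.$$
Since $q$ is the gradient of the concave function $\rho_F$, the strategy $y$ is a $2e^{\theta_F}\eta$-best response.

Round the pair to rational strategies $(\hat x,\hat y)$ within $\ell_1$ distance $\eta$. By the choice of $\eta$, the strategy $\hat y$ is a $\delta$-best response to $\hat x$, and
$$V-\delta/2\le U_L(\hat x,\hat y)\le W(\hat x)+\omega(\delta)\le V+\omega(\delta).$$
Return $\hat x$ and an evaluation of $U_L(\hat x,\hat y)$ to within $\delta/2$.

Under uniform independence, take $\delta=\min\{\epsilon/2,\,2^{-N2^{CK}}\}$ and apply Lemma 4. ∎

**Proof of Theorem 4.** (a) Put $\beta=\epsilon/2$. Let $n$ be the largest integer for which $r=3n+2$ and $r'=K-r$ satisfy $r'\ge e^{6/\beta}r$. Then $n=\Theta(K)$. The leader has actions $0,\dots,n$ and one dummy action. Define
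$$Q=\Big(x_0-\frac14\Big)^2+\sum_{i=0}^{n-1}(x_{i+1}-x_i^2)^2,\qquad P=\frac{\beta x_n^2}{16K}.$$
The polynomial $Q$ is represented by the scheme of length $r$ consisting of $1$, of $x_i,x_i^2,x_i^3$ for $i<n$, and of $x_n$. Represent $P$ by the scheme $\pi'=(1,\dots,1,x_n)$ of length $r'$.

The only zero of $Q$ has $x_i=4^{-2^i}$, with the remaining probability on the dummy action. There $P>0$, so Lemma 3 applies. The coefficients in (2) are bounded and have $O(\log K)$ bits, with a common denominator of $O(\log K)$ bits. We may therefore take $1/c_1$ to be an integer of order $K$, and the payoffs have $O(\log K)$ bits.

In every sample, pay the leader $1$ against a good action. Against a bad action, pay $\beta$ if the leader plays action $0$, and pay $0$ otherwise. Thus
$$U_L(x,y)=G(y)+\beta x_0\,(1-G(y)).$$
The zero of $Q$ gives $V=1$. Let $Z=\{x:G(y^*(x))\ge\beta\}$. Outside $Z$ we have $W(x)<2\beta=\epsilon$.

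*Commitments in $Z$ have a tiny coordinate.* For $x\in Z$, Lemma 3 gives $x_n>0$ and $Q\le KP/\beta=x_n^2/16$. Therefore
$$x_0\le\tfrac14+\tfrac14x_n,\qquad x_{i+1}\le x_i^2+\tfrac14x_n.$$
Forward induction gives $x_i\le1/2$ for $i=0,\dots,n$. If $x_{i+1}\ge x_n$, then $x_i^2\ge\frac34x_{i+1}$, and so $x_i\ge2x_i^2\ge x_n$. Backward induction now shows that $\frac43x_{i+1}\le(\frac43x_i)^2$ for all $i<n$. Hence
$$0<x_n\le(2/3)^{2^n}\le2^{-2^{n-1}}.$$
Choose $c>0$ with $cK\le n-1$ for all large $K$. This proves property 1.

*Smoothed optima avoid $Z$.* Fix $x\in Z$ and $\tau\ge2^{-2^{cK}}$, so that $P(x)\le x_n\le\tau$. Consider the strategy $y^\circ=(0,\pi'(x))/S'(x)$, which uses only bad actions. The only nonzero coordinates of $R(x,y^\circ)$ are $\pm P/S'$, so monotonicity gives $U_F(x,y^\circ)\ge\frac12-P$. Every coordinate of $y^\circ$ is at most $1/(r'-1)$, so $\mathcal H(y^\circ)\ge\log r'-\log2$.

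No follower strategy has utility above $1/2$. Comparing $y_\tau(x)$ with $y^\circ$ therefore gives
$$\mathcal H(y_\tau(x))\ge\log r'-\log2-P/\tau\ge\log r'-\log2-1.$$
On the other hand, with $G_\tau=G(y_\tau(x))$, the chain rule for entropy gives
$$\mathcal H(y_\tau(x))\le\log2+G_\tau\log r+(1-G_\tau)\log r'.$$
Together these imply $G_\tau\log(r'/r)\le1+2\log2<3$, so $G_\tau<\beta/2$. Since $x_0\le1/2$, we conclude that $\Phi_\tau(x)<\beta$.

The pure commitment to action $0$ has $\Phi_\tau\ge\beta$. Every global maximizer of $\Phi_\tau$ thus lies outside $Z$, which proves property 2.

(b) Since $0\le\mathcal H\le\log n_F$, the strategy $y_\tau(x)$ is a $(\tau\log n_F)$-best response. For $C'$ sufficiently larger than $C$, Lemma 4 gives
$$|\Phi_\tau(x)-W(x)|\le\omega(\tau\log n_F)\le\epsilon/2\qquad\text{for all }x.$$
Every global maximizer $x$ of $\Phi_\tau$ therefore has $W(x)\ge V-\epsilon$. ∎
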